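\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\scrA}{\mathcal{A}}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\scrE}{\mathcal{E}}
\newcommand{\scrT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mining Well-Separated Serial Episodes:\\ A Threshold at Half the $k^{\mathrm{th}}$ Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming algorithms for top-$k$ episode discovery have been analyzed under two assumptions: frequencies change slowly between batches, and at most $(1+\epsilon)k$ episodes lie above, or within a given margin of, the $k^{\mathrm{th}}$ highest frequency $f_k$. In this paper, we ask how large the margin must be for mining to become tractable. We consider $\ell$-node serial episodes, with repeated event-types allowed, under non-overlapped frequency. The size $\ell$ and the alphabet are part of the input. We find a threshold at $f_k/2$. If the margin is at least $\lceil f_k/2\rceil$, the top-$k$ of a batch can be found in quasi-polynomial time, and in polynomial time when $\epsilon=0$. Such margins occur only when order barely matters: a random reordering of a random top-$k$ episode stays in the top-$k$ with probability at least $1-8\epsilon$, for every $\ell$. If the margin is $(\frac12-\delta)f_k$ for any fixed $\delta>0$, then even with $\epsilon=0$, no polynomial-time algorithm finds a single top-$k$ episode unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized Exponential Time Hypothesis, none does so in time $2^{o(\ell)}$. For every fixed $\epsilon>0$, these lower bounds also hold per batch for streams whose consecutive batches differ by at most one event.
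\end{abstract}

\section{Introduction}
\label{sec:intro}

Frequent episodes summarize the order in which events tend to occur in a long sequence, such as a network log or a recording of neuronal spikes \cite{MTV97}. When the sequence arrives as a stream, it is natural to cut it into batches and to report the $k$ most frequent episodes over the last few batches.

Patnaik, Ramakrishnan, Laxman and Chandramouli \cite{PRLC12} identified two properties of a stream that make this possible. One is a bound $\Delta$ on the change in any frequency from one batch to the next. The other is \emph{top-$k$ separation}: lowering the threshold by a margin $\varphi\Delta$ from the $k^{\mathrm{th}}$ highest frequency $f_k$ admits at most $(1+\epsilon)k$ episodes. Their accuracy guarantees improve as $\varphi$ grows and $\epsilon$ shrinks. Their algorithm is level-wise, however, so it lists about $2^\ell$ subepisodes before it reports one episode with $\ell$ distinct event-types. One may hope that a better algorithm would turn good separation into speed as well as accuracy.

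We locate the margin at which this happens for serial episodes. It is $f_k/2$, and both the structure of the top-$k$ and the cost of finding it change there.

At margins of $\lceil f_k/2\rceil$ or more, we prove a lower bound on $\epsilon$ that holds for every batch. Let $\omega$ be the probability that randomly reordering a random top-$k$ episode takes it out of the top-$k$. Then $\epsilon\geq\omega/8$ (\emph{Theorem~\ref{thm:order}}). The constant does not depend on $\ell$, and it comes from an expansion inequality for riffle shuffles. In the same range we give algorithms that avoid the lattice of subepisodes. They take quasi-polynomial time in general and polynomial time for $\epsilon=0$ (\emph{Theorem~\ref{thm:easy}}).

At any smaller constant fraction of $f_k$, we construct batches with $\epsilon=0$ whose top-$k$ encodes the solution of a given uniquely satisfiable formula. Every other episode, even one that differs from a top episode in a single position, has little more than half the top frequency. Under the randomized Exponential Time Hypothesis, exponential dependence on $\ell$ is then unavoidable (\emph{Theorem~\ref{thm:hard}}). For any fixed $\epsilon>0$ this remains true of the time per batch when $\Delta=1$ and the initial top-$k$ is known (\emph{Corollary~\ref{cor:stream}}). These lower bounds use an alphabet of size $O(\ell)$ and concern growing $\ell$. For fixed $\ell$, exhaustive search is already polynomial.

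\section{Preliminaries}
\label{sec:preliminaries}

Let $\scrE$ be an alphabet of $\sigma$ event-types, which we also call letters. We assume that events have distinct time-stamps, so an event sequence is a word over $\scrE$. An \emph{$\ell$-node serial episode} is a word $\alpha\in\scrE^\ell$, in which letters may repeat. From now on `episode' means an $\ell$-node serial episode, with $\ell\geq2$.

We write $u\preceq w$ if $u$ is a subsequence of $w$. A \emph{factor} is a contiguous subsequence, and $wu$ is a \emph{rotation} of $uw$. The \emph{non-overlapped frequency} \cite{LSU07} of $\alpha$ in $w$ is
\[
f(\alpha,w)=\max\{j\geq 0:\alpha^j\preceq w\}.
\]
It can be computed in one greedy scan of $w$, which we call \emph{counting} $\alpha$.

\begin{definition}[Top-$k$ episodes]
Let $f_k$ be the $k^{\mathrm{th}}$ largest of the $\sigma^\ell$ episode frequencies, counted with multiplicity. The \emph{top-$k$} is the set $\scrT$ of episodes of frequency at least $f_k$. In particular $|\scrT|\geq k$.
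\end{definition}

\section{Problem Statement}
\label{sec:statement}

We use the model of \cite{PRLC12}. The stream is a sequence of batches $B_1,B_2,\ldots$, each a word over $\scrE$. We write $f^s(\alpha)=f(\alpha,B_s)$, and $f^s_k$ for the $k^{\mathrm{th}}$ largest frequency in $B_s$. The window $W_s$ consists of the $m$ batches ending with $B_s$. The window frequency of an episode is the sum of its $m$ batch frequencies.

\begin{problem}[Window Top-$k$]
\label{prob:window}
After each batch $B_s$, report the top-$k$ episodes by window frequency over $W_s$.
\end{problem}

\begin{problem}[Persistent Episodes]
\label{prob:persistent}
After each batch $B_s$, report the \emph{$(v,k)$-persistent} episodes, that is, those in the top-$k$ of at least $v$ batches of $W_s$. Here $1\leq v\leq m$.
\end{problem}

For $m=1$ both problems ask for the top-$k$ of one batch. We study running time and place no limit on memory.

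\section{Method}
\label{sec:method}

The special role of one half is visible even in a sequence without noise.

\begin{table}[ht]
\centering
\caption{Some frequencies in \emph{Example~\ref{eg:half}}.}
\label{tab:half}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Episode & \textsf{abcd} & \textsf{bcda} & \textsf{abdc} & \textsf{aabc} & \textsf{dcba} & \textsf{aaaa}\\ \hline
Frequency & 100 & 99 & 50 & 50 & 33 & 25\\ \hline
\end{tabular}
\end{table}

\begin{example}[A periodic batch]
\label{eg:half}
Let the batch be $(\mathsf{abcd})^{100}$, with $\ell=k=4$ (see Table~\ref{tab:half}). The top-$k$ consists of the four rotations of $\mathsf{abcd}$, and $f_k=99$. No other episode has frequency above $50$. Yet $20$ of the $24$ orderings of the four letters have frequency at least $49$.
\end{example}

The first two definitions below are those of \cite{PRLC12}, applied to $\ell$-node serial episodes. The third measures how much the top-$k$ says about the order of events.

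\begin{definition}[Maximum Rate of Change, $\Delta$]
A stream has maximum rate of change $\Delta>0$ if $|f^{s+1}(\alpha)-f^s(\alpha)|\leq\Delta$ for all $s$ and $\alpha$.
\end{definition}

\begin{definition}[Top-$k$ Separation]
A batch has top-$k$ separation $(\varphi,\epsilon)$ if at most $(1+\epsilon)k$ episodes have frequency at least $f_k-\varphi\Delta$ in it. We call $\varphi\Delta$ the \emph{margin}. The margin is \emph{wide} if $\varphi\Delta\geq\lceil f_k/2\rceil$.
\end{definition}

\begin{definition}[Order Sensitivity, $\omega$]
Choose $\alpha$ uniformly from the top-$k$ set $\scrT$ of a batch, and permute its positions uniformly at random. The \emph{order sensitivity} $\omega$ is the probability that the result is not in $\scrT$.
\end{definition}

Thus $\omega=0$ means that membership in the top-$k$ depends only on the multiset of letters. We record four elementary properties of the frequency.

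\begin{lemma}
\label{lem:basic}
For all episodes $\alpha,\beta$ and words $u,w$:
\begin{enumerate}
\item $f(\alpha,u)+f(\alpha,w)\leq f(\alpha,uw)\leq f(\alpha,u)+f(\alpha,w)+1$.
\item Inserting or deleting one event in $w$ changes $f(\alpha,w)$ by at most $1$.
\item If $\beta$ is a rotation of $\alpha$, then $|f(\alpha,w)-f(\beta,w)|\leq1$.
\item If $\beta\preceq\alpha\alpha$, then $f(\beta,w)\geq\lfloor f(\alpha,w)/2\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a set of non-overlapped occurrences, at most one crosses a given boundary and at most one uses a given event. This gives the first two parts. The third holds because $\beta^{j-1}$ is a factor of $\alpha^j$, and the fourth because $\beta^j\preceq\alpha^{2j}$.
\end{proof}

For a set $\scrA$ of episodes, define
\[
\scrA^+=\{\beta\in\scrE^\ell:\beta\preceq\alpha\alpha\text{ for some }\alpha\in\scrA\}\supseteq\scrA.
\]
Every member of $\scrT^+$ has frequency at least $\lfloor f_k/2\rfloor$. Separation with a wide margin therefore implies
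\begin{equation}
|\scrT^+|\leq(1+\epsilon)k.
\label{eq:closed}
\end{equation}
Secs.~\ref{sec:order} and \ref{sec:easy} draw out the consequences of (\ref{eq:closed}). Sec.~\ref{sec:construction} treats smaller margins.

\subsection{Order Sensitivity under a Wide Margin}
\label{sec:order}

If $\alpha$ arises from $\beta$ by one riffle shuffle, then $\beta\preceq\alpha\alpha$. We show that a set nearly closed under undoing such shuffles is nearly closed under all reorderings. We place the letters at random points of $[0,1]$, and shuffle by sliding the upper part of the interval over the lower part. For $\theta,d\in[0,1]$, let
\[
\psi_{\theta,d}(y)=\begin{cases}y,& y<\theta,\\ y-d,& y\geq\theta.\end{cases}
\]
We apply $\psi_{\theta,d}$ to vectors coordinatewise. On average, this map hides a fixed fraction of the variance of any function, in any dimension.

\begin{lemma}
\label{lem:variance}
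Let $y$ be uniform on $[0,1]^\ell$ and let $g$ be a real square-integrable function of $y$. Then
\[
\int_0^1\!\!\int_0^1\Var\bigl(\E[g\mid\psi_{\theta,d}(y)]\bigr)\,\mathrm{d}\theta\,\mathrm{d}d\leq\frac78\Var(g).
\]
\end{lemma}
\begin{proof}
First consider one coordinate. Let $\Pi=\Pi_{\theta,d}$ be conditional expectation given $\psi_{\theta,d}(y)$, an orthogonal projection on $L^2[0,1]$. The map $\psi_{\theta,d}$ identifies $y$ with $y+d$ exactly when $y<\theta\leq y+d\leq1$, and it identifies no other points. Translation preserves measure, so $\Pi$ averages a function over each such pair and leaves it unchanged elsewhere. Hence
\[
\|u-\Pi u\|^2=\frac12\int_0^{1-d}\mathbf 1[y<\theta\leq y+d]\,\bigl(u(y)-u(y+d)\bigr)^2\,\mathrm{d}y.
\]
Suppose that $\int_0^1u=0$. Integrating over $d$ and substituting $y'=y+d$ gives
\begin{align*}
\int_0^1\|u-\Pi u\|^2\,\mathrm{d}d
&=\frac12\int_0^\theta\!\!\int_\theta^1\bigl(u(y)-u(y')\bigr)^2\,\mathrm{d}y'\,\mathrm{d}y\\
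&=\frac12\left[(1-\theta)\int_0^\theta u^2+\theta\int_\theta^1u^2+2\Bigl(\int_0^\theta u\Bigr)^2\right].
\end{align*}
Drop the last term and integrate over $\theta$. The coefficient of $u(y)^2$ becomes $\frac14\bigl((1-y)^2+y^2\bigr)\geq\frac18$. Since $\Pi$ is an orthogonal projection,
\begin{equation}
\int_0^1\!\!\int_0^1\|\Pi u\|^2\,\mathrm{d}\theta\,\mathrm{d}d\leq\frac78\|u\|^2.
\label{eq:onedim}
\end{equation}

In $\ell$ coordinates, independence gives $\E[g\mid\psi_{\theta,d}(y)]=\Pi_1\cdots\Pi_\ell\, g$, where the $\Pi_i$ are commuting copies of $\Pi$ and $\Pi_i$ acts on $y_i$. Write $g-\E g=\sum_ig_i$ with
\[
g_i=\E[g\mid y_1,\ldots,y_i]-\E[g\mid y_1,\ldots,y_{i-1}].
\]
The function $g_i$ depends only on the first $i$ coordinates and integrates to zero in $y_i$. Every $\Pi_j$ preserves these two properties, and functions having them for different $i$ are orthogonal. Therefore
\[
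\Var(\Pi_1\cdots\Pi_\ell\, g)=\sum_i\|\Pi_1\cdots\Pi_\ell\, g_i\|^2\leq\sum_i\|\Pi_ig_i\|^2.
\]
Apply (\ref{eq:onedim}) to $g_i$ as a function of $y_i$, integrate over the other coordinates, and use $\sum_i\|g_i\|^2=\Var(g)$.
\end{proof}

\begin{lemma}[Expansion]
\label{lem:expansion}
Let $\scrC$ be the set of all reorderings of a word $e_1\cdots e_\ell$, and let $\scrA\subseteq\scrC$. Put $a=|\scrA|/|\scrC|$ and $a'=|\scrA^+\cap\scrC|/|\scrC|$. Then
\[
a'-a\geq\frac{a(1-a)}{8}.
\]
\end{lemma}
\begin{proof}
The claim is immediate if $a'=1$, so assume $a\leq a'<1$. For a vector $y$ with distinct coordinates, let $w(y)$ list the letters $e_i$ in increasing order of $y_i$. If the coordinates are independent with a common atomless distribution, then $w(y)$ is uniform on $\scrC$.

Let $y$ be uniform on $[0,1]^\ell$ and let $g$ be the indicator of $w(y)\in\scrA^+$. By \emph{Lemma~\ref{lem:variance}}, we can fix $\psi=\psi_{\theta,d}$ so that $q=\E[g\mid\psi(y)]$ has variance at most $\frac78a'(1-a')$. Since $\E q=a'$,
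\begin{equation}
\E[q(1-q)]=a'(1-a')-\Var(q)\geq\frac{a'(1-a')}{8}.
\label{eq:lower}
\end{equation}

The word $w(y)$ consists of the letters with $y_i<\theta$ followed by the letters with $y_i\geq\theta$. The map $\psi$ preserves the order within each group, so both parts are subsequences of $w(\psi(y))$. It follows that $g=1$ on the event $w(\psi(y))\in\scrA$. This event is determined by $\psi(y)$, so $q=1$ on it as well. It has probability $a$, and hence the mean of $q$ on its complement is $(a'-a)/(1-a)$. By Jensen's inequality,
\begin{equation}
\E[q(1-q)]\leq(1-a)\cdot\frac{a'-a}{1-a}\cdot\frac{1-a'}{1-a}.
\label{eq:upper}
\end{equation}
Together, (\ref{eq:lower}) and (\ref{eq:upper}) give $a'-a\geq a'(1-a)/8\geq a(1-a)/8$.
\end{proof}

\begin{theorem}[Wide Margins Hide Order]
\label{thm:order}
If a batch has top-$k$ separation $(\varphi,\epsilon)$ with a wide margin, then $\epsilon\geq\omega/8$.
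\end{theorem}
\begin{proof}
Partition $\scrE^\ell$ into classes $\scrC$ of mutual reorderings, and let $a_\scrC=|\scrT\cap\scrC|/|\scrC|$. By (\ref{eq:closed}) and \emph{Lemma~\ref{lem:expansion}},
\[
\epsilon k\geq|\scrT^+|-|\scrT|\geq\frac18\sum_\scrC|\scrC|\,a_\scrC(1-a_\scrC)=\frac{\omega|\scrT|}{8}\geq\frac{\omega k}{8}.\qedhere
\]
\end{proof}

\begin{remark}
The linear dependence on $\omega$ is best possible. Take $\ell=3$, $k\geq3$ and $F\geq5$. Let the batch be $(\mathsf{abc})^F$ followed by $z^{3F}$ for each of $k-3$ new letters $z$. Then $\omega=3/(2k)$, and at most $27+(k-3)$ episodes have frequency above $1$. So a wide margin is attained with $\epsilon=24/k=16\omega$.
\end{remark}

The error bound in \cite[Theorem~3]{PRLC12} has the form $\epsilon km/\mu$ with $\mu\leq m$. By \emph{Theorem~\ref{thm:order}}, that bound is at least $\omega k/8$ whenever it is invoked with a wide margin.

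\subsection{Mining under a Wide Margin}
\label{sec:easy}

Inequality (\ref{eq:closed}) also restricts individual episodes. A \emph{run} of a word is a maximal factor made of copies of one letter.

\begin{lemma}
\label{lem:runs}
If $\alpha$ has $r$ runs, then $|\{\alpha\}^+|\geq2^{\lfloor r/2\rfloor}$.
\end{lemma}
\begin{proof}
Form $\lfloor r/2\rfloor$ disjoint pairs of adjacent runs. Choosing one of the two letters from each pair gives $2^{\lfloor r/2\rfloor}$ distinct subsequences of $\alpha$, all of length $\lfloor r/2\rfloor$. Extend each to length $\ell$ with a prefix of the second copy of $\alpha$.
\end{proof}

\begin{theorem}[Wide Margins are Tractable]
\label{thm:easy}
Suppose a batch has top-$k$ separation $(\varphi,\epsilon)$ with a wide margin. Let $R=2\lfloor\log_2((1+\epsilon)k)\rfloor+1$.
\begin{enumerate}
\item The top-$k$ can be found by counting at most $(\sigma\ell)^R$ episodes.
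\item If $\epsilon=0$, it can be found by counting at most $\sigma+k\ell\sigma$ episodes.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{eq:closed}) and \emph{Lemma~\ref{lem:runs}}, every top-$k$ episode has at most $R$ runs. There are at most $\sum_{j=1}^R\sigma^j\ell^{j-1}\leq(\sigma\ell)^R$ such words, and we count them all.

Now let $\epsilon=0$. Then (\ref{eq:closed}) gives $\scrT^+=\scrT$ and $|\scrT|=k$. Suppose $\beta$ is obtained from $\alpha\in\scrT$ by overwriting position $j$ with the letter $\alpha_i$. Cut $\beta$ just after position $j$ if $i\geq j$, and just before it otherwise. Both parts are subsequences of $\alpha$, so $\beta\in\scrT$. Consequently, each $\alpha\in\scrT$ is joined to the constant episode $\alpha_1^\ell$ by single-letter substitutions that stay within $\scrT$.

Start with a pool holding the $\sigma$ constant episodes, and repeat the following $k$ times. Select a most frequent episode of the pool that has not yet been selected, and add to the pool all episodes that differ from it in one position.

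Suppose the selected episodes form a proper subset of $\scrT$. Take a path within $\scrT$ from a constant episode to an unselected member. The first unselected episode on this path is in the pool. It is strictly more frequent than every episode outside $\scrT$, so the next selection also lies in $\scrT$. After $k$ steps we have selected exactly $\scrT$.
\end{proof}

\begin{corollary}
\label{cor:easy}
If every batch has top-$k$ separation $(\varphi,\epsilon)$ with a wide margin, then Problem~\ref{prob:persistent} can be solved by counting at most $(\sigma\ell)^R$ episodes per batch. The same holds for Problem~\ref{prob:window} if $\Delta$ is an integer and $\varphi\Delta\geq\lceil f^s_k/2\rceil+(m-1)\Delta$ for all $s$.
\end{corollary}
\begin{proof}
The batchwise top-$k$ sets determine the persistent episodes. For the second claim we use \cite[Theorem~1]{PRLC12}: a top-$k$ episode $\alpha$ of a window satisfies $f^s(\alpha)\geq f^s_k-2(m-1)\Delta$ in each batch $B_s$ of that window. Every member of $\{\alpha\}^+$ then has frequency at least $\lfloor f^s_k/2\rfloor-(m-1)\Delta\geq f^s_k-\varphi\Delta$ in $B_s$. So $\alpha$ has at most $R$ runs, and it suffices to add up the batch counts of such words.
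\end{proof}

\subsection{Margins below One Half}
\label{sec:construction}

We now build a batch in which the episodes encoding solutions of a formula are almost twice as frequent as all others. The difficulty is that a small alteration of a solution must cost nearly half of its frequency, although the solution is unknown to us. We first construct a random pair of words that both contain every solution. Any other fixed candidate is likely to be missing from at least one of the two. Alternating the words then makes that candidate lose every second occurrence.

It is convenient to replace the formula by linear equations.

\begin{lemma}
\label{lem:linear}
A 3-CNF formula with $N$ clauses can be converted in polynomial time into a system $A\xi=b$ in $n=O(N)$ unknowns $\xi_j\in\{-1,1\}$. Its solutions correspond bijectively to the satisfying assignments of the variables occurring in the formula. The matrix $A$ has non-negative integer entries and column sums in $\{1,2,3\}$, and each $b_i$ is an integer with $|b_i|\leq\sum_jA_{ij}$.
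\end{lemma}
\begin{proof}
We first use unknowns in $\{0,1\}$. A variable with $d$ occurrences gets unknowns $u_1,\ldots,u_{2d}$ and equations $u_i+u_{i+1}=1$. Its $i^{\mathrm{th}}$ occurrence is represented by $u_{2i-1}$ if positive and by $u_{2i}$ if negated. A clause gets two new unknowns $y,y'$ and the equation
\[
(\text{sum of its literals})+y+2y'=4.
\]
This has one solution $(y,y')$ if the clause is satisfied, and none otherwise. Replace each unknown by $(1+\xi_j)/2$ and double the equations. The right-hand side becomes $0$ in equations of the first kind. For a clause with $j$ literals it becomes $5-j$, and the row sum is $j+3\geq5-j$.
\end{proof}

Fix an integer $D\geq7$, and set
\[
Q=4900D^3,\qquad G=24DQ,\qquad L=2Gn,\qquad \ell=48L.
\]
The numbers $D,Q,G$ are constants, so $\ell=O(N)$.

\subsubsection{A Two-Word Test}
\label{sec:test}

Define a directed graph by joining $n$ \emph{sections} in series. Each section begins with a path of $G$ edges, its \emph{stem}. It then forks into two internally disjoint \emph{branches} of $G$ edges each, labelled $+1$ and $-1$, which meet again at the end of the section. The set $V$ of vertices will be our letters. The \emph{depth} $t(e)\in\{0,\ldots,L\}$ of a vertex $e$ is its distance from the source. Each $\xi\in\{-1,1\}^n$ selects a path from source to sink, whose vertices spell a word $\gamma(\xi)\in V^{L+1}$.

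A \emph{test} is determined by the following uniform choices, which are independent given $p$:
\begin{itemize}
\item an integer $p\in\{Q+1,\ldots,2Q\}$, for which we put $P=4p$;
\item an integer $r_i\in\{1,\ldots,D\}$ for each equation;
\item an integer $g_j\in\{0,\ldots,P-1\}$ for each section;
\item a linear order $\pi$ on $V$.
\end{itemize}
Let $\lambda_j=\sum_ir_iA_{ij}$. Then $1\leq\lambda_j\leq3D$, and so $P\leq\lambda_jP\leq G$.

Every edge receives a \emph{drift}. In stem $j$, the first $g_j$ edges have drift $1$. In the branch of section $j$ labelled $\pm1$, the first $p$ edges and the last $\lambda_jP-p$ edges have drift $\pm1$. All other edges have drift $0$. The two branches have total drifts $\pm\lambda_jP$, which agree modulo $P$. Hence the total drift from the source to a vertex $e$ is a well-defined residue $c(e)$ modulo $P$.

Put $\Theta=\sum_jg_j+P\sum_ir_ib_i$. By \emph{Lemma~\ref{lem:linear}}, $|\Theta|\leq nG+P\sum_j\lambda_j\leq L$. The two words of the test are concatenations of \emph{cells}:
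\begin{itemize}
\item The word $x$ has cells $X=0,1,\ldots,2L+\Theta$. Cell $X$ lists the letters $e$ with $2t(e)+c(e)\equiv X\pmod P$, in the order $\pi$.
\item The word $x'$ has cells $Y=0,1,\ldots,2L-\Theta$. Cell $Y$ lists the letters $e$ with $2t(e)-c(e)\equiv Y\pmod P$, in the reverse of the order $\pi$.
\end{itemize}

Call an ordered pair $(e,e')$ of letters \emph{tight} if $\tau=t(e')-t(e)$ satisfies
\begin{equation}
\tau\equiv1\pmod p\qquad\text{and}\qquad\bigl(2\tau+c(e')-c(e)\bigr)\bmod P\in\{0,1,2,3,4\}.
\label{eq:tight}
\end{equation}
Edges of the graph are always tight. Other pairs rarely are.

\begin{lemma}
\label{lem:tight}
A fixed pair $(e,e')\in V^2$ that is not an edge is tight with probability at most $1/D$.
\end{lemma}
\begin{proof}
A positive integer $u$ has at most $2\sqrt u$ divisors, so $\Pr[p\text{ divides }u]\leq2\sqrt u/Q$. There are three cases.

Case (i): $|\tau|\geq3G$. Some stem $j$ lies entirely between the two depths. Then $c(e')-c(e)$ equals $\pm g_j$ plus terms that do not involve $g_j$. Given $p$, it is uniform modulo $P$. The second condition of (\ref{eq:tight}) thus holds with probability at most $5/Q$.

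Case (ii): $|\tau|<3G$ and $\tau\neq1$. The first condition requires $p$ to divide $|\tau-1|\in[1,3G]$. This has probability at most $2\sqrt{3G}/Q$.

Case (iii): $\tau=1$. Since the pair is not an edge, $e$ and $e'$ are interior vertices of opposite branches of some section $j$. Let their distances from the fork be $i$ and $i+1$, where $1\leq i\leq G-2$. Let $\nu(i)$ be the number of edges of non-zero drift among the first $i$ edges of a branch. Then $c(e')-c(e)\equiv\pm S\pmod P$, where $S=\nu(i)+\nu(i+1)$. Tightness requires $S$ to be within $2$ of a multiple of $P$.

Put $i_0=G-\lambda_jP+p$. If $i+1\leq i_0$, then $S=\min(i,p)+\min(i+1,p)\in[3,2p]$, and the pair is not tight. Otherwise $i\geq i_0$, and $S=2\lambda_jP-u$ with $u=2(G-i)-1\in[3,2G-3]$. The number $u$ does not depend on the test. Tightness requires $p$ to divide one of $u-2,\ldots,u+2$, which has probability at most $10\sqrt{2G}/Q$.

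In every case the probability is at most $10\sqrt{2G}/Q=10\sqrt{48D/Q}\leq1/D$.
\end{proof}

\begin{lemma}
\label{lem:test}
The words $x$ and $x'$ have the following properties.
\begin{enumerate}
\item Every common subsequence has length at most $L+1$.
\item If $A\xi=b$, then $\gamma(\xi)$ is always a common subsequence.
\item Any other fixed word in $V^{L+1}$ is a common subsequence with probability at most $1/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Embed a common subsequence in both words, and suppose a letter $e$ is placed in cells $X$ and $Y$. Then $X+Y\equiv4t(e)\pmod{4p}$, so $X+Y$ is a multiple of $4$ in $[0,4L]$. From one letter to the next, neither $X$ nor $Y$ decreases. They cannot both stay the same, since the cells of $x$ and $x'$ are ordered oppositely. So $X+Y$ increases by at least $4$ at each step, which proves the first part.

The total drift along $\gamma(\xi)$ is
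\begin{equation}
\sum_jg_j+P\sum_j\lambda_j\xi_j=\Theta+P\sum_ir_i(A\xi-b)_i.
\label{eq:drift}
\end{equation}
Suppose $A\xi=b$, and let $d_i$ be the total drift of the first $i$ edges of $\gamma(\xi)$. Place its letter of depth $i$ in cells $X=2i+d_i$ and $Y=2i-d_i$. These increase strictly with $i$, from $0$ to $2L+\Theta$ and $2L-\Theta$ respectively. This proves the second part.

Finally, consider a common subsequence of length $L+1$. Along it, $X+Y$ takes each of the values $0,4,\ldots,4L$. Hence $X$ goes from $0$ to $2L+\Theta$ in steps of size at most $4$, and each step satisfies $4\tau\equiv4\pmod{4p}$. Every pair of consecutive letters is therefore tight. If the fixed word has a consecutive pair that is not an edge, we apply \emph{Lemma~\ref{lem:tight}} to that pair.

Otherwise the word is a path of $L$ edges, so it is $\gamma(\xi)$ for some $\xi$ with $A\xi\neq b$. Along an edge of drift $d$, the step of $X$ lies in $[0,4]$ and is congruent to $2+d$ modulo $P$, so it equals $2+d$. The total drift must then be $\Theta$. By (\ref{eq:drift}) this means $\sum_ir_i(A\xi-b)_i=0$. Choose $i$ with $(A\xi-b)_i\neq0$ and fix the other coefficients. At most one of the $D$ values of $r_i$ satisfies the equation.
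\end{proof}

\subsubsection{From Tests to a Batch}
\label{sec:batch}

Let $H$ be a word of $\ell-L-1$ distinct new letters, called \emph{markers}. The alphabet $\scrE$ consists of $V$ and the markers, so $\sigma\leq2\ell$. An episode is \emph{planted} if it is a rotation of $H\gamma(\xi)$ for a solution $\xi$. A test gives rise to the \emph{block}
\[
Z=(H\,x\,H\,x')^D.
\]

\begin{lemma}
\label{lem:block}
Let $\beta$ be a fixed episode that is not planted. Then $f(\beta,Z)\leq DL$ always, and $\E f(\beta,Z)\leq D+3$.
\end{lemma}
\begin{proof}
Case (i): $\beta$ contains a marker $h$. The block has $2D$ copies of $h$, so $f(\beta,Z)\leq2D\leq DL$. Fix a rotation $\beta'$ of $\beta$ that begins with $h$, and write $H=H_1H_2$ where $H_2$ begins with $h$. The stretch of $Z$ from the $i^{\mathrm{th}}$ copy of $h$ up to, but excluding, the next copy is $H_2xH_1$ for odd $i$ and $H_2x'H_1$ for even $i$. The final stretch is $H_2x'$.

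Suppose $\beta'\not\preceq H_2xH_1$. An occurrence of $\beta'$ starting at an odd copy of $h$ then reaches the next copy. In a non-overlapped set, each pair of copies $(1,2),(3,4),\ldots$ starts at most one occurrence, so $f(\beta',Z)\leq D$. Suppose instead that $\beta'\not\preceq H_2x'H_1$. The same argument applies to the $D-1$ pairs $(2,3),(4,5),\ldots$, while the first copy starts at most one occurrence and the last starts none. Again $f(\beta',Z)\leq D$. In either situation, \emph{Lemma~\ref{lem:basic}} gives $f(\beta,Z)\leq D+1$.

In the remaining situation $\beta'$ is a subsequence of both stretches. It has at most $\ell-L-1$ markers, and its other letters form a common subsequence $\gamma$ of $x$ and $x'$. Since $|\gamma|\leq L+1$, we must have $|\gamma|=L+1$ and $\beta'=H_2\gamma H_1$. The word $\gamma$ is determined by $\beta'$, and it does not encode a solution because $\beta$ is not planted. By \emph{Lemma~\ref{lem:test}}, this situation has probability at most $1/D$. Thus $\E f(\beta,Z)\leq(D+1)+2D/D=D+3$.

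Case (ii): $\beta$ contains no marker. Define two linear orders on $V$. The first sorts by $(2t+c)\bmod P$ and breaks ties by $\pi$. The second sorts by $(2t-c)\bmod P$ and breaks ties by the reverse of $\pi$. Call a word \emph{sorted} if it is strictly increasing in one of these orders. Grouping the cells $P$ at a time splits $x$ and $x'$ together into at most $4L/P+2\leq6L/P$ sorted words. So $Z$, with its markers removed, is a concatenation of at most $6DL/P$ sorted words. A letter occurs at most once in each, which gives $f(\beta,Z)\leq DL$.

For a position $i$ of the two-way infinite word $\cdots\beta\beta\beta\cdots$, let $\rho_i$ be the length of a longest sorted factor containing $i$. The sequence $\rho_i$ has period $\ell$, and the sum of $1/\rho_i$ over any sorted factor is at most $1$. If $\beta^j\preceq Z$, then $\beta^j$ splits into at most $6DL/P$ sorted factors. Hence $j\sum_{i=1}^\ell1/\rho_i\leq6DL/P$, and the Cauchy--Schwarz inequality gives
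\begin{equation}
f(\beta,Z)\leq\frac{6DL}{P\ell^2}\sum_{i=1}^\ell\rho_i.
\label{eq:sorted}
\end{equation}

Condition on all choices except $\pi$, and consider either of the two orders. A fixed word of length greater than $jP$ has $j+1$ positions whose letters have the same residue. For the word to be increasing, these letters must be distinct and arranged by $\pi$ in one prescribed way. This has probability at most $1/(j+1)!$. The longest increasing factor starting at $i$ therefore has expected length at most
\[
P\sum_{j\geq0}\frac{1}{(j+1)!}<2P,
\]
and the same holds for factors ending at $i$. Adding over both directions and both orders, $\E\rho_i\leq8P$. Now (\ref{eq:sorted}) gives $\E f(\beta,Z)\leq48DL/\ell=D$.
\end{proof}

\begin{theorem}[Planting the Solutions of a Formula]
\label{thm:plant}
Fix $D\geq7$. Given a 3-CNF formula with $N$ clauses, a randomized polynomial-time algorithm produces integers $\ell=O(N)$ and $M$, and a batch $B$ of $O(\ell^6)$ events over $\sigma\leq2\ell$ letters, such that:
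\begin{enumerate}
\item Each satisfying assignment has $\ell$ planted episodes, which are the rotations of one word with distinct letters. The assignment can be read off from any of them in polynomial time.
\item Every planted episode has frequency $2DM-1$ or $2DM$ in $B$.
\item With probability at least $1-\sigma^{-\ell}$, all other episodes have frequency less than $(D+5)M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=\lceil(DL)^2\ell\ln\sigma\rceil$ and $B=Z_1\cdots Z_M$, where the blocks come from independent tests. Each block has $O(\ell^2)$ events, which gives the size bound. The first part follows from \emph{Lemma~\ref{lem:linear}}, since the letters of $\gamma(\xi)$ identify the branches that it takes.

For a solution $\xi$, \emph{Lemma~\ref{lem:test}} gives $(H\gamma(\xi))^{2DM}\preceq B$. Rotations lose at most one occurrence, and each marker occurs only $2DM$ times. This proves the second part.

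Let $\beta$ be any other episode. The numbers $f(\beta,Z_i)$ are independent, lie in $[0,DL]$, and have mean at most $D+3$. Hoeffding's inequality gives
\[
\Pr\Bigl[\sum_if(\beta,Z_i)\geq(D+4)M\Bigr]\leq\exp\bigl(-2M/(DL)^2\bigr)\leq\sigma^{-2\ell}.
\]
By \emph{Lemma~\ref{lem:basic}}, $f(\beta,B)\leq\sum_if(\beta,Z_i)+M-1$. A union bound over the $\sigma^\ell$ episodes proves the third part.
\end{proof}

\section{Results}
\label{sec:results}

We now derive lower bounds on running time, first for one batch and then for a stream. An algorithm \emph{finds} an episode of a given kind if, with probability at least $2/3$, it outputs a list containing at least one such episode. This is weaker than any guarantee of positive recall.

We use the following results about 3-CNF formulas with exactly one satisfying assignment.
\begin{itemize}
\item If that assignment can be found in randomized polynomial time, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV86}.
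\item The \emph{randomized Exponential Time Hypothesis} (rETH) states that, for some $\eta>0$, 3-SAT on $n$ variables has no randomized $O(2^{\eta n})$-time algorithm. It implies the same statement, possibly with a smaller $\eta$, for formulas with at most one satisfying assignment \cite{CIKP08}.
\item For every $\eta>0$, a 3-CNF formula on $n$ variables can be written as a disjunction of at most $2^{\eta n}$ 3-CNF formulas on the same variables, each with $O_\eta(n)$ clauses. This takes time $2^{\eta n}n^{O(1)}$ \cite{IPZ01}.
\end{itemize}
If a disjunction has exactly one satisfying assignment, then so does one of its terms. Under rETH, the unique satisfying assignment of a formula with $N$ clauses therefore cannot be found in randomized time $2^{o(N)}$.

\subsection{A Single Batch}

\begin{theorem}[Hardness below One Half]
\label{thm:hard}
Fix $\delta\in(0,\frac12)$ and let $k=\ell$. Consider batches with $O(\ell^6)$ events and at most $2\ell$ letters that have top-$k$ separation $(\varphi,0)$ with margin $\varphi\Delta\geq(\frac12-\delta)f_k$.
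\begin{enumerate}
\item Such batches exist with $\omega=1-1/(\ell-1)!$, for arbitrarily large $\ell$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a top-$k$ episode in every such batch.
\item Under rETH, no randomized algorithm does so in time $2^{o(\ell)}$. In particular, none does so in quasi-polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $D=\max\{7,\lceil3/\delta\rceil\}$ and apply \emph{Theorem~\ref{thm:plant}} to a uniquely satisfiable formula. With probability at least $1-\sigma^{-\ell}$, the top-$k$ consists of the $\ell$ planted episodes and all other frequencies are below $(D+5)M$. In that event $f_k\in\{2DM-1,2DM\}$. Choose the margin $\varphi\Delta=(D-6)M$. Then
\begin{equation}
f_k-\varphi\Delta\geq(D+6)M-1\geq(D+5)M,
\qquad
\frac{\varphi\Delta}{f_k}\geq\frac{D-6}{2D}\geq\frac12-\delta,
\label{eq:margin}
\end{equation}
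so the batch has the required separation. Its top-$k$ contains $\ell$ of the $\ell!$ orderings of one set of letters, which gives the first part.

Given an algorithm as in the second or third part, run it on $B$ for its promised running time. Decode each listed episode and test the resulting assignment against the formula. This finds the satisfying assignment with probability at least $\frac23-\sigma^{-\ell}$. Since $\ell=O(N)$, the results quoted above complete the proof.
\end{proof}

\subsection{Slowly Changing Streams}

An incremental algorithm might hope to avoid this cost by starting from a known answer and following small changes. The next result rules this out as soon as $\epsilon$ is positive.

\begin{corollary}
\label{cor:stream}
Fix $\delta\in(0,\frac12)$, $\epsilon>0$ and $1\leq v\leq m$, and let $k=\lceil1/\epsilon\rceil\ell$. Consider streams of $\ell^{O(1)}$ batches, each of $\ell^{O(1)}$ events over $O(\ell)$ letters, in which
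\begin{itemize}
\item consecutive batches differ by at most one inserted or deleted event, so that $\Delta=1$;
\item every batch has top-$k$ separation $(\varphi,\epsilon)$ with $\varphi\Delta\geq(\frac12-\delta)f_k^s$;
\item the top-$k$ of the first batch is given to the algorithm.
\end{itemize}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with polynomial amortized time per batch finds a top-$k$ episode, or a $(v,k)$-persistent episode, of the last window of every such stream. Under rETH, none does so with amortized time $2^{o(\ell)}$ per batch.
\end{corollary}
\begin{proof}
Let $B$, $D$ and $M$ be as in the proof of \emph{Theorem~\ref{thm:hard}}, and assume the event in the third part of \emph{Theorem~\ref{thm:plant}}. Put $F=2DM$ and $\kappa=\lceil1/\epsilon\rceil$. Make $\kappa$ copies of $B$ on disjoint alphabets. Take $k$ further letters $z_1,\ldots,z_k$, and call the word $z_i^{\ell F}$ a \emph{decoy}.

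The first batch is the concatenation of the $k$ decoys. Its top-$k$ is $\{z_1^\ell,\ldots,z_k^\ell\}$. The stream then goes through $\kappa$ phases. In phase $j$ we append the $j^{\mathrm{th}}$ copy of $B$, one event per batch, and then delete $\ell$ of the decoys, one event per batch. Finally we repeat the last batch $m$ times. By \emph{Lemma~\ref{lem:basic}}, the stream has $\Delta=1$.

Each batch is a concatenation of segments on disjoint alphabets. An episode with letters from two segments has frequency at most $1$, because all its occurrences cross the same boundary. So an episode of frequency at least $(D+5)M$ is either $z_i^\ell$ for a decoy not yet fully deleted, or a planted episode of a copy already begun. In phase $j$ the number of these is at most
\[
k-(j-1)\ell+j\ell=k+\ell\leq(1+\epsilon)k.
\]
At all times, the complete decoys and complete copies supply at least $k$ episodes of frequency at least $F-1$, and no frequency exceeds $F$. Hence $f^s_k\in\{F-1,F\}$. By (\ref{eq:margin}), every batch has the required separation with $\varphi=(D-6)M$.

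In the last window, the top-$k$ episodes and the $(v,k)$-persistent episodes are both exactly the $k$ planted episodes of the $\kappa$ copies. Any one of them reveals the satisfying assignment. The stream has polynomially many batches, so we conclude as in \emph{Theorem~\ref{thm:hard}}.
\end{proof}

In these streams $(m-1)\Delta=o(f^s_k)$. The margins in \emph{Corollaries~\ref{cor:easy}} and \emph{\ref{cor:stream}} thus meet at one half for both problems. Table~\ref{tab:summary} compares the two sides.

\begin{table}[ht]
\centering
\caption{The top-$k$ of a batch on either side of the threshold. Lower bounds on time assume rETH.}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
 & Margin $(\frac12-\delta)f_k$ & Margin $\lceil f_k/2\rceil$\\ \hline
Order sensitivity & can approach $1$ with $\epsilon=0$ & at most $8\epsilon$\\
Time, $\epsilon=0$ & not $2^{o(\ell)}$ & polynomial\\
Time, fixed $\epsilon>0$ & not $2^{o(\ell)}$, even with $\Delta=1$ & quasi-polynomial\\ \hline
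\end{tabular}
\end{table}

\section{Related work}
\label{sec:related-work}

Episodes were introduced by Mannila, Toivonen and Verkamo \cite{MTV97}. The closest work to ours is \cite{PRLC12}, from which we take the model, the two properties of the stream and the notion of persistence. Separation is used there to bound errors, and its effect on running time is not studied. Counting a given episode is treated in \cite{LSU07,Li18}. Tatti and Cule \cite{TC11} show that matching a general partial-order episode is NP-complete, and Bille \textit{et al.}\ \cite{BGMSW22} give conditional lower bounds for matching serial episodes. These results concern a single given episode. In our setting counting is easy, and the difficulty lies in the search.

The nearest hardness results are for the longest common subsequence of many strings. Maier \cite{Maier78} proved NP-hardness. Jiang and Li \cite{JL95} and Bhangale, Chakraborty and Kumar \cite{BCK20} proved hardness of approximation. Algorithms for subsequences that repeat within one string appear in \cite{LLLZ23,GLSZ26}. The gaps in \cite{JL95,BCK20} are in the \emph{length} of the subsequence. They do not separate the frequency of an optimum from that of all other words of the same length, and we know of no earlier reduction that does so by a factor approaching two.

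Our construction uses several familiar devices. Jiang and Li already enforce constraints with pairs of strings. Listing letters in opposite orders to force a choice is common in subsequence reductions, and checking a system of equations through one random linear combination is standard fingerprinting. Our addition is the drift encoding of Sec.~\ref{sec:test}, which evaluates that combination on a fixed word of linear length and also rejects malformed words.

Passing from a permutation $\alpha$ to a permutation contained in $\alpha\alpha$ is an inverse riffle shuffle. It is studied as tandem duplication with random loss by Chaudhuri \textit{et al.}\ \cite{CCMR06}, where $\lceil\log_2\ell\rceil$ steps suffice to reach any order. A diameter argument in the style of Babai and Szegedy \cite{BS92} then gives expansion of order $1/\log\ell$, whereas \emph{Lemma~\ref{lem:expansion}} gives a constant. Expanders on symmetric groups with other generators were constructed by Kassabov \cite{Kassabov07}. Representing a deck by random points of an interval follows Bayer and Diaconis \cite{BD92}. Our passage from one coordinate to many is a form of the tensorization argument for maximal correlation \cite{Wit75}. The connection between runs and the number of subsequences, used in \emph{Lemma~\ref{lem:runs}}, is classical (see \cite{HR00}).

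\section{Conclusions}
\label{sec:conclusions}

We have shown that top-$k$ separation for serial episodes changes character at a margin of half the $k^{\mathrm{th}}$ frequency. From that point on, the top-$k$ can be found in quasi-polynomial time, but a small $\epsilon$ forces it to be nearly indifferent to the order of events. At any smaller constant fraction, separation with $\epsilon=0$ is compatible with a top-$k$ that depends strongly on order. In that range, under rETH, no algorithm removes the exponential dependence on episode size that level-wise mining incurs.

Two questions remain open. Our hard batches use an alphabet that grows with $\ell$, and we do not know whether the same threshold holds over a fixed alphabet. We also do not know whether the quasi-polynomial bound for wide margins and $\epsilon>0$ can be made polynomial.

\begin{thebibliography}{99}
\small

\bibitem{BS92} L.~Babai and M.~Szegedy. Local expansion of symmetrical graphs. \emph{Combinatorics, Probability and Computing}, 1, 1992.

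\bibitem{BD92} D.~Bayer and P.~Diaconis. Trailing the dovetail shuffle to its lair. \emph{Annals of Applied Probability}, 2, 1992.

\bibitem{BCK20} A.~Bhangale, D.~Chakraborty, and R.~Kumar. Hardness of approximation of (multi-)LCS over small alphabet. arXiv:2006.13449, 2020.

\bibitem{BGMSW22} P.~Bille, I.~L. G{\o}rtz, S.~Mozes, T.~A. Steiner, and O.~Weimann. The fine-grained complexity of episode matching. In \emph{CPM}, 2022.

\bibitem{CIKP08} C.~Calabro, R.~Impagliazzo, V.~Kabanets, and R.~Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{CCMR06} K.~Chaudhuri, K.~Chen, R.~Mihaescu, and S.~Rao. On the tandem duplication-random loss model of genome rearrangement. In \emph{SODA}, 2006.

\bibitem{GLSZ26} M.~Gong, A.~Liyanage, B.~Sopp, and B.~Zhu. Computing maximal repeating subsequences in a string. arXiv:2601.12200, 2026.

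\bibitem{HR00} D.~S. Hirschberg and M.~R\'egnier. Tight bounds on the number of string subsequences. \emph{Journal of Discrete Algorithms}, 1, 2000.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem{JL95} T.~Jiang and M.~Li. On the approximation of shortest common supersequences and longest common subsequences. \emph{SIAM Journal on Computing}, 24, 1995.

\bibitem{Kassabov07} M.~Kassabov. Symmetric groups and expander graphs. \emph{Inventiones Mathematicae}, 170, 2007.

\bibitem{LLLZ23} M.~Lafond, W.~Lai, A.~Liyanage, and B.~Zhu. The longest subsequence-repeated subsequence problem. arXiv:2304.06862, 2023.

\bibitem{LSU07} S.~Laxman, P.~S. Sastry, and K.~P. Unnikrishnan. A fast algorithm for finding frequent episodes in event streams. In \emph{KDD}, 2007.

\bibitem{Li18} H.~Li, S.~Peng, J.~Li, J.~Li, J.~Cui, and J.~Ma. ONCE and ONCE+: Counting the frequency of time-constrained serial episodes in a streaming sequence. arXiv:1801.09639, 2018.

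\bibitem{Maier78} D.~Maier. The complexity of some problems on subsequences and supersequences. \emph{Journal of the ACM}, 25, 1978.

\bibitem{MTV97} H.~Mannila, H.~Toivonen, and A.~I. Verkamo. Discovery of frequent episodes in event sequences. \emph{Data Mining and Knowledge Discovery}, 1, 1997.

\bibitem{PRLC12} D.~Patnaik, N.~Ramakrishnan, S.~Laxman, and B.~Chandramouli. Streaming algorithms for pattern discovery over dynamically changing event sequences. arXiv:1205.4477, 2012.

\bibitem{TC11} N.~Tatti and B.~Cule. Mining closed episodes with simultaneous events. In \emph{KDD}, 2011.

\bibitem{VV86} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.

\bibitem{Wit75} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics}, 28, 1975.

\end{thebibliography}

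\end{document}
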